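\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\tg}{\tau^{\mathrm{glob}}}
\newcommand{\td}{\tau^{\mathrm{dir}}}
\newcommand{\tf}{\tau^{\mathrm{fix}}}

\title{A Short Bias Analysis of Experimental Designs\\ for Capacitated Inventory Control with Uniform Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An A/B test of two demand forecasts in a warehouse is subject to interference, because items compete for space and unsold stock carries over. Chen, Bai, Zheng and Si analyzed the resulting bias for switchback, item-level and pairwise randomization. Their model has lost sales, uniform demand and myopic ordering; leftover stock never exceeds the next target, and the shadow price of capacity stays below every unit margin. We give a short, self-contained proof of their results on the treatment effect and on all three biases. It rests on the fact that each item gives up a fixed share of the amount by which the desired stock exceeds capacity. When the treatment reduces a downward forecast bias, the signs follow from monotonicity and concavity, with the switchback sign requiring the same extra conditions as theirs. When the treatment reduces the dispersion of centered forecast errors, one variance estimate replaces their mean-field analysis and its three convergence assumptions. With bounded prices, costs and error variances, and with errors uncorrelated across items and independent of the item's own demand, their asymptotic conclusions then hold for every number $N$ of items up to an explicit $O(N^{-1/2})$ term.
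\end{abstract}

\section{Introduction}

A firm that is considering a new algorithm usually tries it on a random part of its business first. The purpose of such an experiment is to learn the global treatment effect (GTE), which is the gain from replacing the old algorithm everywhere. Comparing treated with untreated units recovers this gain when the units do not affect one another, and it can mislead when they do.

In a warehouse, units affect one another in two ways. Space taken by one item is unavailable to the others, and stock bought in one period may be sold in the next. \citet{chen2025} studied both effects for experiments that compare two demand forecasts. They considered randomizing over periods (switchback, SW), over items (IR), and over item--period pairs (PR). Their main result describes the bias of the inverse probability weighting (IPW) estimator under each design, for a treatment that reduces downward forecast bias (Scenario~1) and for one that reduces forecast dispersion (Scenario~2). It consists of their Propositions~2--3 and Theorems~1--6, which their Table~1 summarizes.

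Their proof computes the three biases separately. In Scenario~1, it constructs an interval of forecast biases on which the solution has a prescribed structure, differentiates a piecewise quadratic profit, and signs the derivative by the Cauchy--Schwarz inequality. In Scenario~2, it sets up a mean-field system and shows that the random capacity multiplier converges to that system's multiplier. This step uses a strong law, a bracketing argument for the root, and dominated convergence.

We prove the same eight statements without the interval construction for the GTE and without any limiting system. We keep their model, with uniform demand, myopic ordering, no inventory overshoot and a shadow price below every margin. In this model the stock of an item equals its desired stock minus a fixed share of the total overflow. The shares are nonnegative and sum to one, and most of the proof consists of using these two facts.

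\begin{enumerate}
\item One identity gives the GTE and the means of all three estimators (Lemma~\ref{lem:means}). The four quantities are obtained by applying one of two contrasts to one of two outcomes.

\item In Scenario~1, the IR and PR results are read off from the stock formula. The GTE is nonnegative because a concave function increases along a segment that ends at its maximizer. This argument also removes the lower bound on the forecast bias parameter that \citet{chen2025} impose for the GTE. For the SW sign we retain their additional conditions.

\item In Scenario~2, we fix the overflow at the value it would have in the same finite system without forecast errors. For uncorrelated errors of bounded variance, this changes the overflow by $O(\sqrt N)$ on average, and the $N$ items divide the change among themselves. We obtain finite-$N$ bounds that imply their limits, and their Assumptions~6--8 become unnecessary.
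\end{enumerate}

Section~\ref{sec:model} describes the inventory system and Section~\ref{sec:design} the experiments. Section~\ref{sec:bias} states the results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:A} and~\ref{app:B} contain complete proofs, which use no result of \citet{chen2025}. Our Propositions~2--3 and Theorems~1--6 carry the same numbers as the statements of theirs that they imply.

\subsection{Related Works}

\textbf{Experiments in inventory systems.}
The model, the two scenarios and the sign results are due to \citet{chen2025}, and theirs is the only earlier proof we know. We reuse their no-overshoot induction, the ordering of stock levels behind Theorem~\ref{thm:ir1}, the derivative behind Theorem~\ref{thm:sw1}, and the Lipschitz and convex-order comparisons in Scenario~2. They also write the multiplier in closed form when all items have the same forecast bias, and they use an upper bound of the same shape in Scenario~2. Our simplification comes from using the closed form, written in terms of shares, for every assignment and every realization of the errors.

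\textbf{Interference and experimental design.}
Switchback designs are analyzed by \citet{bojinov2023}, and randomization over two sides of a market by \citet{johari2022} and \citet{bajari2023}. It is known that under Bernoulli assignment the estimator of \citet{horvitz1952} targets the direct effect of a unit's own treatment \citep{savje2021,hu2022}. Lemma~\ref{lem:means} adds inventory carryover to that fact. \citet{munro2021} study interference through a market-clearing price. They show that the price concentrates at rate $N^{-1/2}$ and that the direct effect converges to an effect at fixed prices. Lemma~\ref{lem:fix} is an elementary finite-sample instance of this idea. \citet{bright2022} use shadow prices and linear approximations of a platform's value function to study and reduce interference bias.

\textbf{Capacitated multi-item inventory.}
The accounting that turns a multi-period profit into a sum of newsvendor profits goes back to \citet{veinott1965}. The Lagrangian treatment of a shared constraint is classical \citep{hadley1963}, and \citet{erlebacher2000} solves the capacitated newsvendor problem for uniform demand. We claim no novelty for the stock formula itself, but we include its proof.

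\section{Model Formulation}\label{sec:model}

There are $N$ items, $T$ periods and a warehouse of capacity $B$. Orders arrive at once, and demand that cannot be served is lost. We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$.

\subsection{System Dynamics}

The demand $D_{n,t}$ for item $n$ in period $t$ is uniform on $[\mu_{n,t}-\alpha_{n,t},\,\mu_{n,t}+\alpha_{n,t}]$, where $\alpha_{n,t}>0$. Its distribution function is $F_{n,t}$. The item has selling price $b_n$, ordering cost $c_n$ and holding cost $h_n$, with $b_n>c_n\ge0$ and $h_n\ge0$. Put $m_n=b_n-c_n$ and $M_n=m_n+h_n$.

Starting from $I_{n,1}=0$, the firm raises the inventory $I_{n,t}$ to a level $S_{n,t}\ge I_{n,t}$, subject to $\sum_nS_{n,t}\le B$. After demand it holds $I_{n,t+1}=(S_{n,t}-D_{n,t})^+$. Stock left at the end of the horizon is salvaged at cost, so the profit is
\[
R_{n,t}=b_n\min\{S_{n,t},D_{n,t}\}-c_n(S_{n,t}-I_{n,t})-h_nI_{n,t+1}+c_nI_{n,T+1}\,1_{\{t=T\}}.
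\]
Define the newsvendor profit and the value of the stock carried over by
\[
r_{n,t}(x)=m_nx-M_n(x-D_{n,t})^+,\qquad \ell_{n,t}(x)=c_n(x-D_{n,t})^+\,1_{\{t<T\}}.
\]
Substituting $\min\{S_{n,t},D_{n,t}\}=S_{n,t}-I_{n,t+1}$ gives
\begin{equation}\label{eq:account}
R_{n,t}=r_{n,t}(S_{n,t})-\ell_{n,t}(S_{n,t})+\ell_{n,t-1}(S_{n,t-1}),
\end{equation}
where the last term is absent for $t=1$.

The expected newsvendor profit $g_{n,t}(x)=\EE\, r_{n,t}(x)$ is concave, with derivative $m_n-M_nF_{n,t}(x)$. Set
\[
q_{n,t}=\mu_{n,t}+\alpha_{n,t}\Bigl(\frac{2m_n}{M_n}-1\Bigr),\qquad a_{n,t}=\frac{2\alpha_{n,t}}{M_n}.
\]
For $0\le\lambda<m_n$, the point $q_{n,t}-a_{n,t}\lambda$ lies in $(\mu_{n,t}-\alpha_{n,t},\,\mu_{n,t}+\alpha_{n,t}]$, and $F_{n,t}$ equals $(m_n-\lambda)/M_n$ there. Hence
\begin{equation}\label{eq:slope}
g_{n,t}'(q_{n,t}-a_{n,t}\lambda)=\lambda,\qquad g_{n,t}'(x)>\lambda\quad\text{for }x<q_{n,t}-a_{n,t}\lambda .
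\end{equation}
In particular, $g_{n,t}$ is increasing on $(-\infty,q_{n,t}]$.

\subsection{Demand Forecasts and the Inventory Policy}

Two forecasting methods are available, the control $w=0$ and the treatment $w=1$. Method $w$ reports a uniform distribution with the correct width and with mean $\mu_{n,t}+\epsilon_{n,t}(w)$. The error $\epsilon_{n,t}(w)$ is an integrable random variable, possibly constant. Let $W_{n,t}$ be the method used for item $n$ in period $t$, and let $\W_t=(W_{n,t})_{n\in[N]}$.

The firm maximizes the current newsvendor profit as predicted by its forecasts. Shifting demand by $\epsilon$ changes $g_{n,t}(x)$ into $g_{n,t}(x-\epsilon)+m_n\epsilon$. The levels $(S_{n,t})_n$ therefore solve
\begin{equation}\label{eq:policy}
\max_x\ \sum_ng_{n,t}\bigl(x_n-\epsilon_{n,t}(W_{n,t})\bigr)\quad\text{subject to}\quad x_n\ge I_{n,t}\ \ (n\in[N]),\quad\sum_nx_n\le B.
\end{equation}
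Ties are broken toward the least total stock, in agreement with the lower-quantile convention of \citet{chen2025}.

Without constraints, the firm would stock $q_{n,t}+\epsilon_{n,t}(W_{n,t})$. Define
\[
C_t=\sum_nq_{n,t}-B,\qquad A_{1,t}=\sum_na_{n,t},\qquad\pi_{n,t}=\frac{a_{n,t}}{A_{1,t}}.
\]
The \emph{shares} $\pi_{n,t}$ are positive and sum to one over $n$. For $\bw\in\{0,1\}^N$, the \emph{overflow} and the \emph{target} are
\begin{equation}\label{eq:target}
Z_t(\bw)=\Bigl(C_t+\sum_k\epsilon_{k,t}(w_k)\Bigr)^+,\qquad
s_{n,t}(\bw)=q_{n,t}+\epsilon_{n,t}(w_n)-\pi_{n,t}Z_t(\bw).
\end{equation}
The shadow price of capacity is $\lambda_t(\bw)=Z_t(\bw)/A_{1,t}$, so that $\pi_{n,t}Z_t(\bw)=a_{n,t}\lambda_t(\bw)$.

\begin{assumption}[Operating regime]\label{asp:regime}
Almost surely, for all $n$, $t$ and all $\bw,\bw'\in\{0,1\}^N$:
\begin{enumerate}
\item[(i)] forecast demand is nonnegative: $\mu_{n,t}+\epsilon_{n,t}(w_n)-\alpha_{n,t}\ge0$;
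\item[(ii)] there is no overshoot: $s_{n,t}(\bw)-s_{n,t+1}(\bw')\le\mu_{n,t}-\alpha_{n,t}$ if $t<T$;
\item[(iii)] the shadow price is below every margin: $\lambda_t(\bw)<\min_km_k$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are Assumption~1 of \citet{chen2025}. Part (iii) follows from their Assumption~2 in Scenario~1 and from their Assumption~3 in Scenario~2. They phrase these conditions through Karush--Kuhn--Tucker (KKT) multipliers, and Remark~\ref{rem:kkt} checks the translation.

\begin{proposition}[Items share the overflow]\label{prop:policy}
Under Assumption~\ref{asp:regime}, almost surely $S_{n,t}=s_{n,t}(\W_t)$ for all $n$, $t$ and every assignment.
\end{proposition}

\section{The Estimator and the Experimental Designs}\label{sec:design}

\textbf{Designs.}
Fix $p\in(0,1)$. The assignment matrix $\W=(W_{n,t})$ is generated by independent Bernoulli$(p)$ coins, which are independent of the whole collection of demands and forecast errors. SW tosses one coin per period and applies it to all items. IR tosses one coin per item and applies it to all periods. PR tosses one coin per item--period pair.

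\textbf{Estimand and estimator.}
The GTE is the value of $\frac1{NT}\sum_{n,t}\EE R_{n,t}$ when every $W_{n,t}=1$, minus its value when every $W_{n,t}=0$. The IPW estimator and its bias are
\[
\widehat{\GTE}=\frac1{NT}\sum_{n,t}H_{n,t}R_{n,t},\qquad H_{n,t}=\frac{W_{n,t}}p-\frac{1-W_{n,t}}{1-p},\qquad\Bias=\EE\,\widehat{\GTE}-\GTE.
\]

\textbf{Two contrasts.}
Let $\V$ be a vector of $N$ independent Bernoulli$(p)$ variables, independent of demands and errors. Let $\V^{n,w}$ be $\V$ with its $n$th entry replaced by $w$. For an outcome $f=(f_{n,t})$ among $r$, $\ell$ and $r-\ell$, define the global and the direct contrast:
\begin{align*}
\tg(f)&=\frac1{NT}\sum_{n,t}\EE\bigl[f_{n,t}(s_{n,t}(\one))-f_{n,t}(s_{n,t}(\zero))\bigr],\\
\td(f)&=\frac1{NT}\sum_{n,t}\EE\bigl[f_{n,t}(s_{n,t}(\V^{n,1}))-f_{n,t}(s_{n,t}(\V^{n,0}))\bigr].
\end{align*}
The first switches all items together, and the second switches one item at a time. Both are linear in $f$.

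\begin{lemma}[What each design estimates]\label{lem:means}
Under Assumption~\ref{asp:regime},
\begin{align*}
\GTE&=\tg(r), & \EE\,\widehat{\GTE}^{SW}&=\tg(r-\ell),\\
\EE\,\widehat{\GTE}^{IR}&=\td(r), & \EE\,\widehat{\GTE}^{PR}&=\td(r-\ell).
\end{align*}
\end{lemma}

Randomizing across items thus changes the contrast, while randomizing across periods changes the outcome. Under IR and PR, the vector $\V^{n,w}$ has the law of $\W_t$ given $W_{n,t}=w$. With this substitution, the identities in Section~\ref{sec:s1} are exactly the formulas for the GTE and the biases in \citet{chen2025}, who write $R^+_{n,t}(x,D_{n,t})$ for $r_{n,t}(x)$.

\section{Bias Analysis for Two Forecast Improvements}\label{sec:bias}

Table~\ref{tab:summary} lists the results. We treat the two scenarios in turn.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Treatment & GTE & SW bias & IR bias & PR bias\\
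\midrule
Less downward bias & $\ge0$ & $\le0$ under \eqref{eq:swcond} & $\ge0$ & $\le\Bias^{IR}$\\
Less dispersion & $\ge-\delta$ & $\ge-\delta$ & within $2\delta$ of $0$ & within $2\delta$ of $\Bias^{SW}$\\
\bottomrule
\end{tabular}
\caption{The first row holds under Assumptions~\ref{asp:regime} and~\ref{asp:margin}, and the second under Assumptions~\ref{asp:regime} and~\ref{asp:errors}. The quantity $\delta=2K\sigma/\sqrt N$ is defined in \eqref{eq:delta}.}
\label{tab:summary}
\end{table}

\subsection{Forecasts with Less Downward Bias}\label{sec:s1}

\emph{Scenario 1: The errors are $\epsilon_{n,t}(w)=\Delta_w\alpha_{n,t}$ for constants $\Delta_0<\Delta_1\le0$.}

\begin{assumption}[Shadow price under true demand]\label{asp:margin}
For every $t$, $\lambda_t^*:=C_t^+/A_{1,t}<\min_nm_n$.
\end{assumption}

This is Assumption~2 of \citet{chen2025}. It implies Assumption~\ref{asp:regime}(iii), because nonpositive errors give $Z_t(\bw)\le C_t^+$.

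Put $A_{2,t}=\sum_n\alpha_{n,t}$. When all items have the same bias parameter $\Delta\le0$, the target \eqref{eq:target} is
\begin{equation}\label{eq:path}
x_{n,t}(\Delta)=q_{n,t}+\Delta\alpha_{n,t}-\pi_{n,t}(C_t+\Delta A_{2,t})^+.
\end{equation}
In particular, $s_{n,t}(\zero)=x_{n,t}(\Delta_0)$ and $s_{n,t}(\one)=x_{n,t}(\Delta_1)$.

\begin{proposition}[Sign of the GTE]\label{prop:gte1}
In Scenario~1, under Assumptions~\ref{asp:regime} and~\ref{asp:margin}, $\GTE=\tg(r)\ge0$.
\end{proposition}

As $\Delta$ rises to $0$, all stocks grow for as long as there is room. Once the warehouse is full, the stock vector moves along a straight line to the true optimum. Expected profit is nondecreasing on both parts of this path. The proposition includes the case in which capacity is slack under control and has a positive shadow price under treatment, which the lower bound on $\Delta_0$ in \citet{chen2025} excludes.

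The switchback result needs their additional conditions, which we now recall. Suppose $C_t>0$. On $[-C_t/A_{2,t},0]$, formula \eqref{eq:path} reads $x_{n,t}(\Delta)=\mu_{n,t}+\alpha_{n,t}(\beta_{n,t}\Delta+\gamma_{n,t})$, where
\[
\beta_{n,t}=1-\frac{2A_{2,t}}{M_nA_{1,t}},\qquad\gamma_{n,t}=\frac{2(m_n-\lambda_t^*)}{M_n}-1>-1.
\]
The points of this interval at which $x_{n,t}(\Delta)\ge\mu_{n,t}-\alpha_{n,t}$ for all $n$ form an interval $[\widetilde\Delta_t,0]$ with $\widetilde\Delta_t<0$. Set
\[
\theta_t=-\frac12\sum_nc_n\alpha_{n,t}\beta_{n,t}^2,\qquad\kappa_t=-\frac12\sum_nc_n\alpha_{n,t}\beta_{n,t}(\gamma_{n,t}+1).
\]
The constants $\widetilde\Delta_t$, $\theta_t$ and $\kappa_t$ are the same as theirs.

\begin{theorem}[Switchback]\label{thm:sw1}
In Scenario~1, under Assumptions~\ref{asp:regime} and~\ref{asp:margin}, $\Bias^{SW}=-\tg(\ell)$. This bias is nonpositive if
\begin{equation}\label{eq:swcond}
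\widetilde\Delta_t\le\Delta_0\quad\text{and}\quad\theta_t\widetilde\Delta_t+\kappa_t\le0\qquad\text{for every $t<T$ with $C_t>0$.}
\end{equation}
\end{theorem}

Condition \eqref{eq:swcond} ensures that the expected value of leftover stock is nondecreasing between $\Delta_0$ and $\Delta_1$. The other two designs do not need it.

\begin{theorem}[Item-level randomization]\label{thm:ir1}
In Scenario~1, under Assumption~\ref{asp:regime},
\[
\Bias^{IR}=\td(r)-\tg(r)\ge0.
\]
\end{theorem}

A mixed assignment produces an overflow between those of global control and global treatment. Relative to these benchmarks, it favors treated items and penalizes control items.

\begin{theorem}[Pairwise randomization]\label{thm:pr1}
In Scenario~1, under Assumption~\ref{asp:regime},
\[
\Bias^{PR}=\td(r)-\tg(r)-\td(\ell)\le\Bias^{IR}.
\]
\end{theorem}

An item whose forecast rises gives back at most the fraction $\pi_{n,t}$ of the rise. Its stock, and hence its leftover, cannot fall.

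\subsection{Forecasts with the Same Mean and Less Dispersion}\label{sec:s2}

\emph{Scenario 2: For all $n$ and $t$, both errors have mean zero, and $\EE\,\phi(\epsilon_{n,t}(1))\le\EE\,\phi(\epsilon_{n,t}(0))$ for every convex function $\phi$.}

\begin{assumption}[Forecast errors]\label{asp:errors}
There is a constant $\sigma$ with $\EE\,\epsilon_{n,t}(w)^2\le\sigma^2$ for all $n,t,w$. Each error $\epsilon_{n,t}(w)$ is independent of $D_{n,t}$, and it is uncorrelated with $\epsilon_{k,t}(w')$ for all $k\ne n$ and $w'\in\{0,1\}$.
\end{assumption}

Define
\begin{equation}\label{eq:delta}
K=\max_{n\in[N]}(b_n+h_n),\qquad\delta=\frac{2K\sigma}{\sqrt N}.
\end{equation}
Assumptions~3--5 of \citet{chen2025} make the errors uniformly bounded, independent across items and independent of the item's own demand. They also make prices and costs uniformly bounded. They therefore imply Assumption~\ref{asp:errors}, with $K$ and $\sigma$ bounded in $N$, so that $\delta\to0$.

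We compare every stock level with the level obtained by fixing the overflow at its error-free value $C_t^+$:
\[
X_{n,t}(w)=q_{n,t}+\epsilon_{n,t}(w)-\pi_{n,t}C_t^+,\qquad
\tf(f)=\frac1{NT}\sum_{n,t}\EE\bigl[f_{n,t}(X_{n,t}(1))-f_{n,t}(X_{n,t}(0))\bigr].
\]
The levels $X_{n,t}(w)$ serve only for comparison and need not be feasible.

\begin{lemma}[Fixing the overflow]\label{lem:fix}
In Scenario~2, under Assumption~\ref{asp:errors}, we have $\tf(\ell)\le0\le\tf(r)$. Moreover, for $f\in\{r,\ell,r-\ell\}$, both $\tg(f)$ and $\td(f)$ lie within $\delta$ of $\tf(f)$.
\end{lemma}

The four results of this scenario follow at once. In each, the first assertion holds for every $N$. The limit is taken as $N\to\infty$ along any sequence of systems that satisfy the hypotheses with $K$ and $\sigma$ bounded.

\begin{proposition}[Lower bound on the GTE]\label{prop:gte2}
In Scenario~2, under Assumptions~\ref{asp:regime} and~\ref{asp:errors}, $\GTE\ge-\delta$. Hence $\liminf\GTE\ge0$.
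\end{proposition}

\begin{theorem}[Switchback]\label{thm:sw2}
In Scenario~2, under Assumptions~\ref{asp:regime} and~\ref{asp:errors}, $\Bias^{SW}\ge-\delta$. Hence $\liminf\Bias^{SW}\ge0$.
\end{theorem}

At a fixed overflow, a less dispersed forecast leaves the mean stock unchanged and cannot increase the mean leftover. This accounts for both signs.

\begin{theorem}[Item-level randomization]\label{thm:ir2}
In Scenario~2, under Assumptions~\ref{asp:regime} and~\ref{asp:errors}, $|\Bias^{IR}|\le2\delta$. Hence $\Bias^{IR}\to0$.
\end{theorem}

\begin{theorem}[Pairwise randomization]\label{thm:pr2}
In Scenario~2, under Assumptions~\ref{asp:regime} and~\ref{asp:errors}, $|\Bias^{PR}-\Bias^{SW}|\le2\delta$. Hence $\Bias^{PR}-\Bias^{SW}\to0$ and $\liminf\Bias^{PR}=\liminf\Bias^{SW}\ge0$.
\end{theorem}

At a fixed overflow the items do not interact, so switching one item at a time has the same effect as switching them all.

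\section{Conclusion}\label{sec:conclusion}

Under uniform demand and Assumption~\ref{asp:regime}, the interference between items passes through one number, the overflow, which the items divide in fixed proportions. This gives a short route to the results of \citet{chen2025}.
\begin{itemize}
\item \textbf{Less downward bias.} The overflow is monotone in the assignment, which orders the stock levels and gives the IR and PR results. It is also piecewise linear in the bias parameter, which gives the signs of the GTE and of the SW bias under the conditions of Section~\ref{sec:s1}.
\item \textbf{Less dispersion.} Under Assumption~\ref{asp:errors}, the overflow differs from its error-free value by at most $\sigma\sqrt N$ on average. Item parameters and capacity per item need not converge.
\end{itemize}
We have not treated other demand distributions, for which the shares need not be constant, or systems with overshoot, in which stock levels depend on past assignments.

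\appendix

\section{Proofs for Sections~\ref{sec:model}, \ref{sec:design} and~\ref{sec:s1}}\label{app:A}

In both appendices we drop the index $t$ once a period has been fixed.

\subsection{Proof of Proposition~\ref{prop:policy}}

By Assumption~\ref{asp:regime}(i) and (iii), every target is positive:
\[
s_{n,t}(\bw)=q_{n,t}-a_{n,t}\lambda_t(\bw)+\epsilon_{n,t}(w_n)>\mu_{n,t}-\alpha_{n,t}+\epsilon_{n,t}(w_n)\ge0.
\]
Fix $t$, and write $s_n$, $\epsilon_n$ and $\lambda$ for the values at $\W_t$. Suppose that $I_{n,t}\le s_n$ for all $n$, as is the case for $t=1$.

With $y=C+\sum_n\epsilon_n$, we have $\sum_ns_n=B+y-y^+$. So $s$ is feasible in \eqref{eq:policy}, and $\sum_ns_n=B$ if $\lambda>0$. By \eqref{eq:slope}, $g_n'(s_n-\epsilon_n)=\lambda$ for every $n$. Concavity gives, for any feasible $x$,
\[
\sum_n\bigl[g_n(x_n-\epsilon_n)-g_n(s_n-\epsilon_n)\bigr]\le\lambda\sum_n(x_n-s_n)\le0.
\]
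By the second part of \eqref{eq:slope}, the first inequality is strict if some $x_n<s_n$. Thus $s$ is the least maximizer, and $S_{n,t}=s_n$. Assumption~\ref{asp:regime}(ii) and the positivity of the targets now give
\[
I_{n,t+1}\le\bigl(s_n-(\mu_{n,t}-\alpha_{n,t})\bigr)^+\le s_{n,t+1}(\W_{t+1}),
\]
which completes the induction. \qed

\begin{remark}[The assumptions in KKT form]\label{rem:kkt}
\citet{chen2025} state their assumptions using the capacity multiplier $\hat\lambda$ and the targets $\bar S_n=q_n+\epsilon_n-a_n\hat\lambda$. Without the constraints $x_n\ge I_{n,t}$, these are our $\lambda$ and $s_n$. Their assumptions also imply ours if $\hat\lambda$ is taken from the full problem \eqref{eq:policy}, as we now check.

The KKT conditions give $g_n'(S_n-\epsilon_n)\le\hat\lambda$, with equality when $S_n>I_n$. If $\hat\lambda<\min_nm_n$, then $S_n\ge\bar S_n$ by \eqref{eq:slope}, and summing over $n$ yields $\lambda\le\hat\lambda$. Their margin bounds therefore imply ours; in Scenario~1, apply this with zero errors to obtain Assumption~\ref{asp:margin}. Since now $\lambda<\min_nm_n$, the inequality $\lambda\le\hat\lambda$ holds in all cases, and so $\bar S_n\le s_n$.

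Suppose that $I_n\le\bar S_n^+$ for all $n$, as is true for $t=1$. Then $S_n=s_n$ by the proof above. If $\hat\lambda>\lambda$, we would have $I_n\le\bar S_n^+<s_n$ and hence $\hat\lambda=g_n'(s_n-\epsilon_n)=\lambda$, a contradiction. So $\bar S_n=s_n$, and their no-overshoot condition gives $I_{n,t+1}\le\bar S_{n,t+1}^+$. By induction, their targets equal ours for every assignment.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:means}}

By Proposition~\ref{prop:policy}, $S_{n,t}=s_{n,t}(\W_t)$. When \eqref{eq:account} is summed over $t$, the $\ell$ terms cancel, and so $\GTE=\tg(r)$. Multiplying by $H_{n,t}$ before summing gives
\begin{equation}\label{eq:parts}
\widehat{\GTE}=\frac1{NT}\sum_{n,t}H_{n,t}\,(r_{n,t}-\ell_{n,t})(S_{n,t})+\frac1{NT}\sum_n\sum_{t<T}H_{n,t+1}\,\ell_{n,t}(S_{n,t}).
\end{equation}
For integrable $Y$ we have $\EE[H_{n,t}Y]=\EE[Y\mid W_{n,t}=1]-\EE[Y\mid W_{n,t}=0]$. Hence $\frac1{NT}\sum_{n,t}\EE[H_{n,t}f_{n,t}(S_{n,t})]$ equals $\tg(f)$ under SW and $\td(f)$ under IR and PR.

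Under SW and PR, the weight $H_{n,t+1}$ has mean zero and is independent of $\ell_{n,t}(S_{n,t})$. The second sum in \eqref{eq:parts} has mean zero, which leaves $f=r-\ell$. Under IR, we have $H_{n,t+1}=H_{n,t}$. The $\ell$ terms cancel, which leaves $f=r$. \qed

\medskip
Lemma~\ref{lem:means} gives all the identities in Section~\ref{sec:s1}. It remains to prove the inequalities.

\subsection{Proofs of Proposition~\ref{prop:gte1} and Theorem~\ref{thm:sw1}}

\emph{Proposition~\ref{prop:gte1}.}
Fix $t$. It suffices to show that $P(\Delta)=\sum_ng_n(x_n(\Delta))$ is nondecreasing on $(-\infty,0]$.

Where $C+\Delta A_2\le0$, each $x_n(\Delta)=q_n+\Delta\alpha_n$ is increasing and at most $q_n$, so $P$ is increasing. This settles the case $C\le0$. If $C>0$, there remains the interval $[-C/A_2,0]$. On it the $x_n$ are affine with constant sum $B$, so $P$ is concave. Since $x_n(0)=q_n-a_n\lambda^*$, Assumption~\ref{asp:margin} and \eqref{eq:slope} give the left derivative
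\[
P'(0)=\lambda^*\sum_nx_n'(0)=0.
\]
By concavity, $P'\ge0$ on the whole interval. \qed

\medskip
\emph{Theorem~\ref{thm:sw1}.}
Fix $t<T$. It suffices to show that $L(\Delta)=\sum_nc_n\EE(x_n(\Delta)-D_n)^+$ is nondecreasing on $[\Delta_0,0]$. If $C\le0$, this holds because every $x_n$ is increasing. If $C>0$, then $[\Delta_0,0]\subseteq[\widetilde\Delta,0]$. On the latter interval $\mu_n-\alpha_n\le x_n(\Delta)\le q_n\le\mu_n+\alpha_n$, so $F_n(x_n(\Delta))=(\beta_n\Delta+\gamma_n+1)/2$. Using $\theta\le0$ and \eqref{eq:swcond}, we obtain
\[
L'(\Delta)=\sum_nc_n\alpha_n\beta_nF_n(x_n(\Delta))=-(\theta\Delta+\kappa)\ge-(\theta\widetilde\Delta+\kappa)\ge0,
\]
as required. \qed

\subsection{Proofs of Theorems~\ref{thm:ir1} and~\ref{thm:pr1}}

Fix $n$ and $t$. The errors are deterministic and satisfy $\epsilon_k(0)\le\epsilon_k(1)\le0$. Hence $Z(\zero)\le Z(\bw)\le Z(\one)$ for every $\bw$, and \eqref{eq:target} gives
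\[
s_n(\one)\le s_n(\V^{n,1})\le q_n,\qquad s_n(\V^{n,0})\le s_n(\zero)\le q_n.
\]
Since $g_n$ is increasing up to $q_n$ and $\V$ is independent of demand, $\td(r)\ge\tg(r)$. This is Theorem~\ref{thm:ir1}.

Next, the map $y\mapsto y^+$ is $1$-Lipschitz, so $Z(\V^{n,1})-Z(\V^{n,0})\le\epsilon_n(1)-\epsilon_n(0)$. Therefore
\[
s_n(\V^{n,1})-s_n(\V^{n,0})\ge(1-\pi_n)\bigl(\epsilon_n(1)-\epsilon_n(0)\bigr)\ge0.
\]
Since $\ell_n$ is nondecreasing, $\td(\ell)\ge0$. This is Theorem~\ref{thm:pr1}. \qed

\section{Proofs for Section~\ref{sec:s2}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:fix}}

\emph{Signs.}
Fix $n$ and $t$. The function $\phi(z)=\EE(q_n-\pi_nC^++z-D_n)^+$ is convex. Since $\epsilon_n(w)$ is independent of $D_n$,
\[
\EE(X_n(1)-D_n)^+=\EE\,\phi(\epsilon_n(1))\le\EE\,\phi(\epsilon_n(0))=\EE(X_n(0)-D_n)^+.
\]
Also $\EE X_n(1)=\EE X_n(0)$. The definitions of $r$ and $\ell$ now give $\tf(\ell)\le0\le\tf(r)$.

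\emph{Approximation.}
Fix $t$ and $\bw\in\{0,1\}^N$. The map $y\mapsto y^+$ is $1$-Lipschitz, and the errors are centered and uncorrelated. Hence
\begin{equation}\label{eq:key}
\EE\bigl|s_n(\bw)-X_n(w_n)\bigr|=\pi_n\,\EE\bigl|Z(\bw)-C^+\bigr|\le\pi_n\,\EE\Bigl|\sum_k\epsilon_k(w_k)\Bigr|\le\pi_n\,\sigma\sqrt N.
\end{equation}
This applies to $\bw=\zero$ and $\bw=\one$. After conditioning on $\V$, it also applies to $\V^{n,0}$ and $\V^{n,1}$.

For every value of the demand, the functions $r_n$, $\ell_n$ and $r_n-\ell_n$ are continuous and piecewise linear, with slopes among $m_n$, $-h_n$, $0$, $c_n$ and $-h_n-c_n$. They are therefore $K$-Lipschitz. By \eqref{eq:key}, replacing the two stock levels in the $(n,t)$ term of $\tg(f)$ or $\td(f)$ by $X_{n,t}(1)$ and $X_{n,t}(0)$ changes that term by at most $2K\pi_{n,t}\sigma\sqrt N$. Since the shares sum to one, the contrast changes by at most
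\[
\frac1{NT}\sum_{t}\sum_n2K\pi_{n,t}\,\sigma\sqrt N=\frac{2K\sigma}{\sqrt N}=\delta,
\]
as claimed. \qed

\subsection{Proofs of Proposition~\ref{prop:gte2} and Theorems~\ref{thm:sw2}--\ref{thm:pr2}}

Lemmas~\ref{lem:means} and~\ref{lem:fix} give, in order,
\begin{align*}
\GTE&=\tg(r)\ge\tf(r)-\delta\ge-\delta,\\
\Bias^{SW}&=-\tg(\ell)\ge-\tf(\ell)-\delta\ge-\delta,\\
|\Bias^{IR}|&=|\td(r)-\tg(r)|\le2\delta,\\
|\Bias^{PR}-\Bias^{SW}|&=|\td(r-\ell)-\tg(r-\ell)|\le2\delta.
\end{align*}
If $K$ and $\sigma$ stay bounded as $N\to\infty$, then $\delta\to0$ and the limiting statements follow. \qed

\end{document}
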